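# Sharp Rates for Least-Squares Identification of Linear Systems under Bounded Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case error of regularised least squares for controllable linear systems with spectral radius at most one and isotropic Gaussian noise, started at the origin. The input is an arbitrary bounded causal policy plus a uniform exploratory signal. At fixed confidence, the worst-case error after $T$ steps has one of three orders. It is $\sqrt{\ln T/T}$ if an eigenvalue on the unit circle is repeated. It is $\sqrt{\ln\ln T/T}$ if such eigenvalues exist, all are simple, and either one is non-real or there are several inputs. Otherwise it is $1/\sqrt T$. We also show that the time-uniform $\sqrt{\ln t/t}$ bound of Siriya, Zhu, Nešić and Pu for the double integrator cannot be improved uniformly over memoryless bounded feedback laws.

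## 1 Introduction

A plant must often be identified while a controller is running, and that controller may saturate or fail to stabilise it. Guarantees for least squares that hold for every controller are therefore valuable. Lai and Wei [7] bounded the squared error by the order of $\ln\lambda_{\max}/\lambda_{\min}$, where the eigenvalues are those of the Gramian. Non-asymptotic counterparts appear in [1,16,17], and [9] treats linear plants under history-dependent policies with bounded trajectories. Siriya, Zhu, Nešić and Pu [18] allow the trajectory to grow, and obtain the rate $\sqrt{\ln t/t}$ under polynomial growth and global excitation. Their illustration is a double integrator under an arbitrary bounded feedback law.

These results leave open whether the logarithm is real. It is absent for uncontrolled stable systems [4] and from the limit theory of unit-root autoregressions [2]. Adaptivity is known to be costly in regression when the regressors can be designed freely [3,6,7,8]. Here, however, they must obey fixed linear dynamics with a bounded input and noise in every coordinate. Sharp laws are available for a particular controller, the self-tuning regulator [11]. We know of no earlier result giving the worst case over bounded feedback. We make three contributions.

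Firstly, we show that the rate $\sqrt{\ln T/T}$ is attained on every controllable plant with spectral radius one and a repeated eigenvalue on the unit circle, however small the input bound.

Secondly, we find the exact worst-case order for all other controllable plants with spectral radius at most one. It is either $\sqrt{\ln\ln T/T}$ or $1/\sqrt T$. In particular, the single-input integrator, the oscillator and the double integrator have three different rates.

Thirdly, for the double integrator we produce the logarithm, with probability bounded away from zero, by a memoryless law that depends on the time scale. This law lies in the policy class of [18, Example 2].

All results assume Gaussian noise and concern least squares rather than arbitrary estimators. Sec. 2 gives the setup, Sec. 3 the results and Sec. 4 examples. Proofs are in Sec. 5, and Sec. 6 concludes.

**Notation.** We write $|\cdot|$ for the Euclidean and induced norms. For sequences on $\{0,\dots,T-1\}$, put $\|x\|^2=\sum_t|x(t)|^2$ and $\langle x,y\rangle=\sum_t x(t)y(t)$. In the latter, one factor may be a vector and no complex conjugate is taken. Positive constants $c,C$ may change from line to line. They may depend on the data of Sec. 2, but not on $T$ or the policy. The notation $Y=O_P(L)$, with $L$ possibly random, means that $Y/L$ is bounded in probability as $T\to\infty$, and $o_P$ is used likewise.

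## 2 Problem Setup

Consider the plant
$$X(t+1)=AX(t)+BU(t)+W(t+1),\qquad U(t)=V(t)+S(t),\qquad X(0)=0,$$
with $X(t)\in\mathbb R^n$ and $U(t)\in\mathbb R^m$. Fix $\sigma,\bar s,\bar v,\gamma>0$.

**Assumption 1.** The process noise $W(t)\sim\mathcal N(0,\sigma^2I)$ and the exploratory input $S(t)\sim\mathrm{Uniform}([-\bar s,\bar s]^m)$ are independent i.i.d. sequences.

**Assumption 2.** The pair $(A,B)$ is controllable, and $A$ has spectral radius at most one.

Let $\mathcal F(t)$ be generated by $W(1),\dots,W(t)$ and $S(0),\dots,S(t-1)$. A policy $V$ is *admissible* if it is adapted to $\mathcal F(t)$ and $|V(t)|\le\bar v$ for all $t$. It may thus have memory and depend on the plant.

Put $\theta_*=[A\ B]^\top$, $Z(t)=[X(t)^\top\ U(t)^\top]^\top$ and $G=\sum_{t<T}Z(t)Z(t)^\top$. The regularised least-squares (RLS) estimate is
$$\hat\theta(T)=(G+\gamma I)^{-1}\sum_{t<T}Z(t)X(t+1)^\top .$$

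## 3 Main Results

### 3.1 The Three Rates

A *unit root* is an eigenvalue of $A$ of modulus one. It is *repeated* if its algebraic multiplicity exceeds one.

**Definition 1.** The type of the plant and the function $\kappa$ are as follows.

- **Type I**, $\kappa(T)=1$: there are no unit roots, or $m=1$ and all unit roots are simple and real.
- **Type II**, $\kappa(T)=\ln\ln T$: unit roots exist, all are simple, and either $m\ge2$ or one of them is non-real.
- **Type III**, $\kappa(T)=\ln T$: some unit root is repeated.

**Theorem 1** (Worst-case RLS error). Suppose Ass. 1 and 2 hold. For each $\delta\in(0,1)$ there are $c_\delta,C_\delta>0$ such that, for all sufficiently large $T$:

1. every admissible policy satisfies
$$\mathbb P\Big(|\hat\theta(T)-\theta_*|\le C_\delta\sqrt{\kappa(T)/T}\Big)\ge1-\delta;$$
2. some admissible policy satisfies
$$\mathbb P\Big(|\hat\theta(T)-\theta_*|\ge c_\delta\sqrt{\kappa(T)/T}\Big)\ge1-\delta .$$

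The Type III upper bound follows from the arguments of [17,18]. The content of the theorem is the matching lower bound and the classification of the remaining plants. The bad policy need not change with the horizon.

**Corollary 1.** Under Ass. 1 and 2, for each $\delta\in(0,1)$ there are $c_\delta>0$ and a single admissible policy for which the inequality in part 2 holds for infinitely many $T$.

### 3.2 Memoryless Feedback

Example 2 of [18] is the double integrator
$$A=\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix}.\tag{1}$$
It is shown there that, with probability $1-\delta$, the error stays below a function $e(t,\delta,x_0)=O(\sqrt{\ln t/t})$ after a burn-in time. The function and the burn-in time depend on the feedback law only through $\bar v$.

**Theorem 2** (Sharpness for static feedback). Consider (1) under Ass. 1. There are $c,p>0$ and arbitrarily large $T$ for which some Borel map $\alpha_T:\mathbb R^2\to[-\bar v,\bar v]$, used as $V(t)=\alpha_T(X(t))$, gives
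$$\mathbb P\Big(|\hat\theta(t)-\theta_*|\ge c\sqrt{\ln t/t}\ \text{ for some }t\in[T,3T]\Big)\ge p .$$

Hence, for $\delta<p$, the function $e$ in that example cannot be replaced by any function that is $o(\sqrt{\ln t/t})$.

## 4 Examples

| Plant | Worst-case order |
|---|---|
| Integrator, $A=B=1$ | $1/\sqrt T$ |
| Integrator with two actuators, $A=1$, $B=[1\ \ 1]$ | $\sqrt{\ln\ln T/T}$ |
| Planar rotation by an angle in $(0,\pi)$, one input | $\sqrt{\ln\ln T/T}$ |
| Two integrators, $A=B=I_2$ | $\sqrt{\ln T/T}$ |
| Double integrator (1) | $\sqrt{\ln T/T}$ |

The mechanisms can be described informally.

**Oscillator.** The policy tries many amplitudes and stops at one where the noise happens to correlate with the state. This is optional stopping in the sense of Robbins [15]. The policy then forces the plant slightly off resonance. This correlates the input with the state and transfers the chance correlation to the estimate of $B$.

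**Integrator.** With one input, the transfer fails. Up to smaller terms, $\sum_tX(t)U(t)$ equals $X(T)^2/2$. Input and state can therefore be strongly correlated only near the smallest and largest possible amplitudes.

**Double integrator.** Without noise, the feedback $V=X_1^2/X_2$ conserves the slope $X_1/X_2$. With noise, the state grows along a ray whose slope is selected by the noise, and least squares overfits to that slope. A related effect underlies the counterexample of [7] and the inconsistency for repeated explosive roots [13,16]. A bounded input can sustain it for a number of doublings proportional to $\ln T$.

## 5 Proofs

### 5.1 Supporting Results

We use two standard inequalities. Let $x(t)$ be adapted to a filtration $\mathcal G_t$. Let $f(t)$ be real, $\mathcal G_{t+1}$-measurable and conditionally $\sigma_f^2$-sub-Gaussian. By [1, Thm. 1], with probability at least $1-\delta$,
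$$\langle x,f\rangle^\top\Big(I+\sum_{t<T}x(t)x(t)^\top\Big)^{-1}\langle x,f\rangle\le\sigma_f^2\ln\frac{\det(I+\sum_{t<T}x(t)x(t)^\top)}{\delta^2}.\tag{2}$$
For scalar $x$, the exponential supermartingale gives, for $u,v>0$,
$$\mathbb P\Big(\exists t:\ \Big|\sum_{s<t}x(s)f(s)\Big|\ge u\sqrt v,\ \sum_{s<t}x(s)^2\le v\Big)\le2\exp\Big(-\frac{u^2}{2\sigma_f^2}\Big).\tag{3}$$

The following four lemmas are proved in Sec. 5.5. Ass. 1 and 2 are in force throughout.

**Lemma 1** (Excitation). With probability tending to one, uniformly over admissible policies, $G\succeq cTI$ and $\|Z\|\le T^{n+1}$.

The unregularised estimate is $(I+\gamma G^{-1})\hat\theta(T)$. When $G\succeq cTI$ and $T$ is large, each of the two estimation errors is at most twice the other plus $C/T$. We may therefore study the first column of the unregularised error,
$$\tilde\theta=G^{-1}\langle Z,w\rangle,\qquad w(t):=W_1(t+1).$$
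The upper bounds apply to the other columns by the same proofs.

The next lemma is a consequence of Frisch–Waugh–Lovell partialling out.

**Lemma 2** (Partialling out). Suppose $G\succ0$. Let $\Pi$ be the orthogonal projection of $\mathbb R^T$ onto a subspace of $\{\zeta^\top Z:\zeta\in\mathbb R^{n+m}\}$, and suppose $\|(I-\Pi)\zeta^\top Z\|\le R|\zeta|$ for all $\zeta$. Then every $y=\zeta^\top Z$ satisfies
$$|\langle y,w\rangle-\langle y,\Pi w\rangle|\le R^2|\zeta|\,|\tilde\theta| .$$

A *reference* is an adapted pair $(\bar x,\bar u)$ with $\bar x(0)=0$ and $|\bar u(t)|\le\bar v/4$. Its *defect* at time $t\ge1$ is $\bar x(t)-A\bar x(t-1)-B\bar u(t-1)$.

**Lemma 3** (Tracking). There are $\epsilon_0>0$ and processes $X^\circ,U^\circ$ such that
$$\sup_t\mathbb E|X^\circ(t)|^2\le C,\qquad \mathbb E|\langle g,U^\circ\rangle|^2\le C\|g\|^2\tag{4}$$
for all $T$ and all deterministic complex sequences $g$, and such that the following holds. For any reference with defects at most $\epsilon_0$, some admissible policy keeps
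$$|X(t)-\bar x(t)-X^\circ(t)|+|U(t)-\bar u(t)-U^\circ(t)|$$
at most $C$ times the largest of the last $n$ defects.

Mean-square boundedness with bounded inputs is studied in [14], and we claim no novelty for it. We give a proof because we also need Jordan blocks and the second bound in (4).

**Lemma 4** (Noise-selected slope). Let $\eta>0$. For $0\le t<N$, let $\beta(t)\in[0,(1+\eta/2)^{-1}]$ be $\mathcal G_t$-measurable. Let $g(t),f(t)$ be $\mathcal G_{t+1}$-measurable, with conditional means zero and conditional variances at most $\sigma_g^2,\sigma_f^2$. Define
$$h(t)=\beta(t)\big(g(t)+h(t+1)\big),\quad h(N)=0,$$
$$Q(t+1)=\beta(t)\big(f(t)+Q(t)\big),\quad Q(0)=0.$$
Then $\mathbb Eh(t)^2\le\sigma_g^2/\eta$, $\mathbb EQ(t)^2\le\sigma_f^2/\eta$, and
$$\mathbb E\Big(\sum_{t<N}h(t)f(t)-\sum_{t<N}\beta(t)g(t)f(t)\Big)^2\le\frac{N\sigma_g^2\sigma_f^2}{\eta}.$$
Moreover, $\sum_th(t)f(t)=\sum_tg(t)Q(t+1)$ holds for an arbitrary sequence $g$.

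### 5.2 Proof of the Upper Bounds

We argue along an arbitrary sequence of admissible policies indexed by $T$, which makes the bounds uniform. Lem. 1 and (2) give $|\tilde\theta|=O_P(\sqrt{\ln T/T})$, settling Type III. Assume now that the unit roots $\lambda_1,\dots,\lambda_k$ are simple, where $k=0$ is allowed.

**Step 1: normalising the Gramian.** Let $\xi_j=\ell_j^\top X$, where $\ell_j\ne0$ and $\ell_j^\top A=\lambda_j\ell_j^\top$. Then
$$\xi_j(t+1)=\lambda_j\xi_j(t)+\Delta_j(t),\qquad \Delta_j(t)=\ell_j^\top(BU(t)+W(t+1)),$$
and $\|\Delta_j\|=O_P(\sqrt T)$. Choose a fixed invertible complex matrix $P$ so that $Y=PZ$ lists $\xi_1,\dots,\xi_k$, then the coordinates of the stable part of $X$, then $U$. For $j>k$ we have $\|Y_j\|=O_P(\sqrt T)$.

Put $\Lambda_j=T+\|\xi_j\|^2$ for $j\le k$ and $\Lambda_j=T$ otherwise. With $\Lambda=\mathrm{diag}(\Lambda_j)$, define
$$H=\Lambda^{-1/2}PGP^*\Lambda^{-1/2},\qquad \nu=\Lambda^{-1/2}\langle Y,w\rangle .$$
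Then
$$\tilde\theta=P^*\Lambda^{-1/2}H^{-1}\nu.\tag{5}$$

We claim that $|H^{-1}|=O_P(1)$. For a complex vector $z$, put $y=z^*Y$ and $y_0=\sum_{j\le k}\bar z_j\xi_j$. Lem. 1 gives $|z|\sqrt T\le C\|y\|$, and hence $\|y_0\|\le O_P(1)\|y\|$, uniformly in $z$.

For $t\le T-k$ and $0\le i<k$,
$$\Big|y_0(t+i)-\sum_{j\le k}\bar z_j\lambda_j^i\xi_j(t)\Big|\le|z|\sum_{j\le k}\sum_{s=t}^{t+k-1}|\Delta_j(s)| .$$
Invert the Vandermonde matrix $(\lambda_j^i)$ and sum over $t$. Bound the last $k-1$ values of $|\xi_j|$ by $|\xi_j(T-k)|+\sqrt k\|\Delta_j\|$. This yields
$$|z_j|\,\|\xi_j\|\le C\|y_0\|+O_P(\sqrt T)|z| .$$
Thus $|\Lambda^{1/2}z|\le O_P(1)\|y\|$ uniformly in $z$, which proves the claim.

**Step 2: the scores.** For $j>k$ we have $\mathbb E|\nu_j|^2\le C$. For $j\le k$, put
$$\rho_j=\Lambda_j/T,\qquad \omega_j=\min(\rho_j,\,T^2/\rho_j)\le T .$$
Since $\mathbb E|\xi_j(t)|^2\le Ct^2$, we have $1\le\rho_j=O_P(T^2)$, and so $1/\omega_j=O_P(1)$.

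Fix $\delta$. With probability at least $1-\delta$ we have $\rho_j<2^J$, where $J=\lceil\log_2(CT^2/\delta)\rceil$. Applying (3) to real and imaginary parts gives
$$\mathbb P\big(|\nu_j|\ge u,\ 2^i\le\rho_j<2^{i+1}\big)\le4\exp(-cu^2).$$
Take $u^2$ to be a large multiple of $\ln(2+\min(i,J-i))$ and sum over $0\le i<J$. We obtain
$$|\nu_j|^2=O_P\big(\ln\ln(3+\omega_j)\big).\tag{6}$$
By (5), $|\tilde\theta|=O_P(\sqrt{\ln\ln T/T})$, and $|\tilde\theta|=O_P(T^{-1/2})$ if $k=0$.

**Step 3: one input and real unit roots.** Let $m=1$ and $\lambda_j\in\{\pm1\}$, with $\ell_j$ real. By the strong law applied backwards in time,
$$\mathfrak m:=1+\max_{1\le i\le T}\frac1i\sum_{s=T-i}^{T-1}|\Delta_j(s)|=O_P(1).$$
We have $|\xi_j(T)|\le\mathfrak mT$, and $|\xi_j(T-i)|\ge|\xi_j(T)|/2$ whenever $i\le|\xi_j(T)|/(2\mathfrak m)$. It follows that $|\xi_j(T)|=O_P(\Lambda_j^{1/3})$.

Summing the increments of $\xi_j^2$ gives
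$$\xi_j(T)^2=2\lambda_j\langle\xi_j,\Delta_j\rangle+\|\Delta_j\|^2 .$$
After division by $\sqrt{\Lambda_jT}$, the left side is $O_P((\rho_j/T^2)^{1/6})$ and the last term is $O_P(\rho_j^{-1/2})$. With the same normalisation, $\langle\xi_j,W(\cdot+1)\rangle$ is $O_P(\sqrt{\ln\ln T/T})$ by (6). Controllability gives $\ell_j^\top B\ne0$, so
$$|\langle\xi_j,U\rangle|+|\langle\xi_j,W(\cdot+1)\rangle|=O_P\big(\sqrt{\Lambda_jT}\,\omega_j^{-1/6}\big).\tag{7}$$

Next let $x$ be the stable part of the state, with $\Lambda_x=T$, or the other mode $\xi_i$, with $\Lambda_x=\Lambda_i$. Write $x(t+1)=Fx(t)+\Delta(t)$. Summing the increments of $\xi_jx$ gives
$$(I-\lambda_jF)\langle\xi_j,x\rangle=-\xi_j(T)x(T)+\lambda_j\langle\xi_j,\Delta\rangle+F\langle\Delta_j,x\rangle+\langle\Delta_j,\Delta\rangle .$$
The matrix on the left is invertible. The first term on the right is $O_P((\Lambda_j\Lambda_x)^{1/3})$. The second is controlled by (7), and the last two are $O_P(\sqrt{T\Lambda_x})$. All four are therefore $O_P(\sqrt{\Lambda_j\Lambda_x}\,\omega_j^{-1/6})$.

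Also $1-H_{jj}=1/\rho_j$. With $\mathbf e_j$ the $j$th coordinate vector, we conclude that $|(H-I)\mathbf e_j|=O_P(\omega_j^{-1/6})$. Since $H^{-1}\mathbf e_j=\mathbf e_j-H^{-1}(H-I)\mathbf e_j$,
$$|\Lambda^{-1/2}H^{-1}\mathbf e_j|=O_P\big(T^{-1/2}\omega_j^{-1/6}\big).$$
Together with (5), (6) and $1/\omega_j=O_P(1)$, this gives $|\tilde\theta|=O_P(T^{-1/2})$. ∎

### 5.3 Proof of the Lower Bounds

In each case we apply Lem. 2 with $|\zeta|\le C$ and $R=O_P(\sqrt T)$. It then suffices to bound $|\langle y,w\rangle-\langle y,\Pi w\rangle|$ below by a multiple of $\sqrt{T\kappa(T)}$.

**Type I.** Take $V=0$ and $y=S_1$, and let $\Pi$ project onto the span of the state coordinates. Then $R\le C\sqrt T$. By Lem. 1 and (2), both $\|\Pi y\|$ and $\|\Pi w\|$ are $O_P(\sqrt{\ln T})$. On the other hand, $\langle y,w\rangle/\sqrt T$ has a non-degenerate normal limit. This proves the bound.

**A projection formula.** For a unit root $\lambda$, let $\mathbb K=\mathbb R$ and $d=1$ if $\lambda$ is real. Otherwise let $\mathbb K=\mathbb C$ and $d=2$. Taking real parts is injective on the generalised eigenspace of $\lambda$ in $\mathbb K^n$. So, for linearly independent vectors $p_j$ in that space, there are *dual vectors* $\ell_i\in\mathbb K^n$ with
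$$\ell_i^\top\operatorname{Re}\Big(\sum_jc_jp_j\Big)=c_i\qquad(c_j\in\mathbb K).$$

In both remaining cases, $\xi=\ell_0^\top X$ and $\Pi$ projects onto the span of $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$. We will find $L$ such that
$$\|\xi\|=(1+o_P(1))L,\qquad\text{and}\quad\langle\xi,\xi\rangle=o_P(L^2)\ \text{ if }d=2.\tag{8}$$
The $d\times d$ Gram matrix of the spanning vectors is then $(L^2/d)(I+o_P(1))$. For real $y$, this gives
$$\langle y,\Pi w\rangle=\frac d{L^2}\Big[\operatorname{Re}\big(\langle\xi,y\rangle\overline{\langle\xi,w\rangle}\big)+o_P(1)\,|\langle\xi,y\rangle|\,|\langle\xi,w\rangle|\Big].\tag{9}$$

**Type II.** Choose a non-real unit root $\lambda$ if there is one, and a real one otherwise. Let $p_0\in\mathbb K^n$ be an eigenvector. There exist $x_1\in\mathbb K^n$, $u_1\in\mathbb K^m\setminus\{0\}$ and $\tau\in\mathbb R$ with
$$(\lambda I-A)x_1+\mathrm i\tau\lambda p_0=Bu_1 .\tag{10}$$
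Indeed, let $l$ be a left eigenvector. Simplicity gives $l^\top p_0\ne0$, and controllability gives $l^\top B\neq0$. Equation (10) is solvable for $x_1$ exactly when $l^\top Bu_1=\mathrm i\tau\lambda\,l^\top p_0$. For non-real $\lambda$, take $\tau=1$. For real $\lambda$, take $\tau=0$ and use $m\ge2$.

Scale $(x_1,u_1,\tau)$ by a positive constant so that $|u_1|\le\bar v/4$. Then multiply $(p_0,x_1,u_1)$ by a scalar in $\mathbb K$ of modulus one, so that some coordinate $u_*$ of $u_1$ is positive. Let $y$ be the corresponding coordinate of $U$.

*The reference.* Put $K=\lfloor\sqrt{\ln T}\rfloor$, $N=\lfloor T/(2K)\rfloor$ and $a_k=K^{2k}$, so that $a_K=T^{o(1)}$. The *bump* on an interval $[s,s+l)$ equals $\sin(\pi(t-s)/l)$ there and zero elsewhere. Let $g_k$ be the bump on $[(k-1)N,kN)$ for $1\le k\le K$, and let $g_*$ be the bump on $[KN,2KN)$. Thus $\|g_k\|^2=N/2$ and $\|g_*\|^2=KN/2$. By summation by parts, every bump $g$ satisfies
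$$\Big|\sum_tg(t)^2z^{2t}\Big|\le\frac C{|1-z^2|}\qquad(|z|=1,\ z^2\ne1).\tag{11}$$

The variables $\Gamma_k=\sum_tg_k(t)\lambda^tw(t)/\|g_k\|$ are independent centred Gaussians in $\mathbb K$, with covariance $(\sigma^2/d)(I+o(1))$. Put $\Theta=\frac\sigma2\sqrt{\ln K}$. Each event $\{|\Gamma_k-\Theta|\le1\}$ has probability at least $K^{-1/4+o(1)}$. Hence one of them occurs with probability tending to one. Let $k_*$ be the first such index, or $K$ if there is none.

Define
$$b_k=a_k/\sqrt K,\qquad z_k=\lambda\exp(\mathrm i\tau/b_k),\qquad \varphi_k(t)=\sum_{j\le k}a_jg_j(t)\lambda^t+b_kg_*(t)z_k^t,$$
and omit the subscript when $k=k_*$. Take
$$\bar x(t)=\operatorname{Re}\big[\varphi(t)p_0+g_*(t)z^tx_1\big],\qquad \bar u(t)=\operatorname{Re}\big[g_*(t)z^tu_1\big].$$
This pair is adapted, because its values on each interval depend only on the variables $\Gamma_j$ of earlier intervals. By (10),
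$$(zI-A)(bp_0+x_1)-Bu_1=O(1/b).$$
The defects are therefore $O(a_K/N+K^{-3/2})=o(1)$, and we use the policy of Lem. 3.

*The error.* Both $\xi-\varphi$ and $X-\operatorname{Re}(\xi p_0)$ are adapted with bounded second moments. In particular, $R=O_P(\sqrt T)$. Put $L=a_{k_*}\sqrt N$. Then $\|\varphi\|=(1+o(1))L$ and $L\ge cK^{3/2}\sqrt T$, so (8) follows from (11).

The bumps before $g_{k_*}$ contribute at most $LK^{-2}\sum_j|\Gamma_j|=o_P(L)$ to $\langle\varphi,w\rangle$. Given $\mathcal F(KN)$, the contribution of $g_*$ is centred with variance $\sigma^2L^2/2$. Hence
$$\langle\xi,w\rangle=L\big(\Theta/\sqrt2+O_P(1)\big).$$
The $K$ sequences $\varphi_k$ are deterministic, so (4) gives $|\langle\varphi,U^\circ\rangle|=O_P(L\sqrt K)$. Using Lem. 3 and (11),
$$\langle\xi,y\rangle=u_*b\sum_tg_*(t)^2z^t\operatorname{Re}z^t+o_P(L\sqrt T)=L\sqrt T\Big(\frac{u_*}{2\sqrt2\,d}+o_P(1)\Big).$$
Now (9) yields $\langle y,\Pi w\rangle=(u_*/4+o_P(1))\Theta\sqrt T$. Since $U$ is bounded, $\langle y,w\rangle=O_P(\sqrt T)$. Finally, $\Theta$ has order $\sqrt{\ln\ln T}$, which proves the bound.

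**Type III.** Let $\lambda=\exp(\mathrm i\phi)$ be a repeated unit root. Choose linearly independent $p_0,p_1\in\mathbb K^n$ and $\jmath\in\{0,1\}$ with
$$Ap_0=\lambda p_0,\qquad Ap_1=\lambda(p_1+\jmath p_0).$$

*The reference.* Put $\eta=0.9\ln T/T$, $\epsilon=1/\ln T$, $T_1=\lceil2T/3\rceil$ and
$$g(t)=\mathbf 1_{\{t\ge T_1\}}\sqrt\eta\,\cos(\phi t)\operatorname{sign}w(t).$$
Starting from $a(0)=0$ and $r(0)=\eta$, define an amplitude and a slope by
$$a(t+1)=(1+r(t))a(t)+\epsilon,\qquad r(t+1)=r(t)-g(t)/a(t+1).$$
We have $a(T_1)=T^{1.6+o(1)}$. By induction, $a$ is increasing and
$$\max_{t\le T}|r(t)-\eta|\le T\sqrt\eta/a(T_1)=o(1/T).$$
Therefore, surely and uniformly in $t\le T$,
$$a(t)=(1+o(1))a^\circ(t),\qquad a^\circ(t):=\epsilon\,\frac{(1+\eta)^t-1}{\eta}\le T^{1.9+o(1)} .$$

Put $\mu=1$ if $\jmath=1$, and $\mu=\eta$ if $\jmath=0$. Take $\bar u=0$ and
$$\bar x(t)=\operatorname{Re}\big[\lambda^ta(t)(\mu p_0+r(t)p_1)\big].$$
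Apart from the factor $\lambda^{t+1}$, the coefficient of $p_1$ in the defect is
$$r(t)\big(a(t+1)-a(t)\big)-g(t)=o(1).$$
The coefficient of $p_0$ is $\epsilon$ if $\jmath=1$, and $\eta(a(t+1)-a(t))=o(1)$ if $\jmath=0$. So Lem. 3 applies, and $X-\bar x$ is adapted with bounded second moments.

*The error.* Let $\varrho=r(T)/\mu$, which is bounded, and put $h(t)=a(t)(r(t)-r(T))$. Then $h$ is the sequence of Lem. 4 with $\beta(t)=a(t)/a(t+1)$ and $\sigma_g^2=\eta$. Take $f(t)=\cos(\phi t)w(t)$. The lemma gives $\|h\|=O_P(\sqrt T)$ and
$$\langle h,f\rangle=\sqrt\eta\sum_{T_1\le t<T}\beta(t)\cos^2(\phi t)\,|w(t)|+O_P(\sqrt T).$$
Here $\beta(t)\ge1/2$, so $\langle h,f\rangle\ge c\sqrt{T\ln T}$ with probability tending to one.

Put $\varphi(t)=\mu\lambda^ta(t)$. Then
$$\bar x(t)=\operatorname{Re}\big[\varphi(t)(p_0+\varrho p_1)+\lambda^th(t)p_1\big],\qquad \xi=\varphi+\ell_0^\top(X-\bar x).$$
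It follows that $\|X-\operatorname{Re}[\xi(p_0+\varrho p_1)]\|=O_P(\sqrt T)$, so $R=O_P(\sqrt T)$.

With $\zeta_x=\operatorname{Re}(\ell_1-\varrho\ell_0)$, set
$$y(t)=\zeta_x^\top X(t)=h(t)\cos(\phi t)+\zeta_x^\top(X(t)-\bar x(t)).$$
The vector $\zeta_x$ is bounded and $\langle X-\bar x,w\rangle=O_P(\sqrt T)$. Thus $\|y\|=O_P(\sqrt T)$ and $\langle y,w\rangle=\langle h,f\rangle+O_P(\sqrt T)$.

It remains to bound $\Pi w$. The number $L=\mu\|a^\circ\|$ is deterministic, and $L/\sqrt T\to\infty$. If $d=2$, summation by parts gives
$$\sum_t\lambda^{2t}a^\circ(t)^2=O(a^\circ(T)^2)=O(\eta\|a^\circ\|^2).$$
So (8) holds. Since $\mathbb E|\langle\xi,w\rangle|^2\le CL^2$, formula (9) applied to $w$ gives $\|\Pi w\|=O_P(1)$. Hence $\langle y,\Pi w\rangle=O_P(\sqrt T)$, which completes the proof of Thm. 1. ∎

**Proof of Cor. 1.** For Type I, take $V=0$. Otherwise, suppose that a bounded reference with defects at most $\epsilon_0$ has been defined up to a deterministic time $s$, and that it vanishes on $[s-n,s]$. Run the construction above on $[s,s+T)$.

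The bounds (4) are uniform in time, and the first $s$ samples add only $O_P(1)$ to each sum. So part 2 holds at time $s+T$ for all large $T$, with $c_\delta$ independent of $s$ and of the initial piece.

The final reference state is bounded by a deterministic constant. The kernels in (12) below, with $\epsilon$ small, drive it towards zero with $|\bar u|\le\bar v/4$. At a sufficiently late deterministic time it can be set to zero with a defect at most $\epsilon_0$. Repeating this defines one reference for all time, and Lem. 3 supplies the policy. ∎

### 5.4 Proof of Theorem 2

Write $D(t+1)=BS(t)+W(t+1)$. The feedback regulates the plant until a rare event occurs, launches the state, and then conserves its slope.

**Step 1: regulation.** We use a saturated law in the spirit of Teel [19]. Put $b=\bar v/3$, $C_1=\bar v^2+\mathbb ED_1(1)^2$ and $\epsilon=b^2/(2C_1)$. Define
$$z=x_1+\epsilon x_2,\qquad q=(|x_1|-2b/\epsilon)_+,\qquad \alpha_0(x)=-\operatorname{sat}_{2b}(\epsilon x_1)-b\operatorname{sign}z,$$
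where $\operatorname{sat}_{2b}$ clips to $[-2b,2b]$.

Under $\alpha_0$, the mean increment of $q^2$ is at most $-2bq+C_1$. The increment of $z$ is the sum of $-b\operatorname{sign}z$, centred noise, and a term of modulus $\epsilon q$. The mean increment of $|z|$ is therefore at most $\epsilon q$ plus a bounded function tending to $-b$ as $|z|\to\infty$.

So $\mathcal V=1+|z|+(\epsilon/b)q^2$ has mean increment at most $-c(1+q)$ outside a compact set. Its increment is bounded by $C(1+q)(1+|W|^2)$, and $1+q\le C\sqrt{\mathcal V}$. By the binomial theorem, for each integer $k\ge1$ the mean increment of $\mathcal V^{k+1}$ is at most $C_k-c_k\mathcal V^k$. Summing over time gives
$$\sum_{t\le2T}\mathbb E|X(t)|^k\le C_k'T .$$

**Step 2: the trigger.** The transition density under $\alpha_0$ is bounded below on products of compact sets. By the drift criterion and splitting [12, Chs. 5 and 11], the trajectory consists of an initial segment followed by i.i.d. cycles of finite mean length $\bar\tau$.

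Let $\tau_0$ be the first time that $X_1\ge M$, and let $\pi_M>0$ be the probability that a cycle reaches this level. As $M\to\infty$ we have $\pi_M\to0$. Put $T=\lceil\bar\tau/\pi_M\rceil$. The index of the first cycle reaching $M$ is geometric. The law of large numbers then shows that $\tau_0/T$ converges in law to a standard exponential variable, as in [5].

By Step 1, under $\alpha_0$ we have $\sum_{t\le2T}|X(t)|^2=O_P(T)$. Also $\max_{t\le2T}|X(t)|\le T^{0.01}$ with probability tending to one. In particular, $M\le T^{0.01}$ for large $M$.

**Step 3: the launch.** Put $\eta=\sqrt{\ln T/T}$ and $b_*=\sqrt{\eta T}$. Define
$$\alpha_T(x)=\begin{cases}\alpha_0(x),&x_1<M,\\ \bar v\,\mathbf 1_{\{x_1<b_*\}},&x_1\ge M,\ x_2<b_*/\eta,\\ \min(x_1^2/x_2,\ \bar v),&x_1\ge M,\ x_2\ge b_*/\eta .\end{cases}$$
The trajectory up to $\tau_0$ is unchanged. With a probability $p_0>0$ that does not depend on $M$, all partial sums of $\bar v+D_1(t)$ after $\tau_0$ are non-negative. This event is independent of $\mathcal F(\tau_0)$.

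Sums of $D$ over subintervals of $(\tau_0,\tau_0+3/\eta]$ are uniformly $O_P(\eta^{-1/2})=o_P(b_*)$. Consider the event just described, intersected with $\{T\le\tau_0\le2T\}$, and discard an event of vanishing probability. Then $X_1$ stays at least $M$ and reaches $b_*$ within $2b_*/\bar v$ steps, while $|X_2|\le Cb_*^2=o(b_*/\eta)$.

From then on, the control is positive below $b_*$ and zero above it. Looking back to the last crossing of $b_*$ shows that $X_1=(1+o(1))b_*$ until the first time $\tau_1>\tau_0$ with $X_2\ge b_*/\eta$.

We obtain an event $\mathcal E\in\mathcal F(\tau_1)$ with $\liminf\mathbb P(\mathcal E)\ge p_0(e^{-1}-e^{-2})$, on which:

- $T\le\tau_0\le2T$ and $\tau_1\le\tau_0+3/\eta$;
- $|X_1|+\eta|X_2|\le Cb_*$ on $[\tau_0,\tau_1]$;
- $X_1(\tau_1)$ and $\eta X_2(\tau_1)$ both equal $(1+o(1))b_*$.

All estimates below are made on $\mathcal E$. Since $b_*^2/\eta=T$, we have $\sum_{t<\tau_1}(X_1^2+\eta^2X_2^2)=O_P(T)$. By (3), both $\sum_{t<\tau_1}X_1w$ and $\eta\sum_{t<\tau_1}X_2w$ are $O_P(\sqrt T)$.

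**Step 4: conserving the slope.** Put $N=\lfloor0.1\ln T/\eta\rfloor$, $\tau_2=\tau_1+N$ and $r=X_1/X_2$. Use the filtration $\mathcal G_t=\mathcal F(t)\vee\sigma(W_2(t+1))$, restarted at $\tau_1$. Call $t\in[\tau_1,\tau_2)$ *regular* if
$$|r(s)-\eta|\le\eta/10\quad\text{and}\quad|W_2(s+1)|\le\ln T\qquad\text{for all }s\in[\tau_1,t].$$
This is a $\mathcal G_t$-measurable condition.

By induction, at regular times $X_2(t+1)/X_2(t)\in[1+\eta/2,\,1+1.2\eta]$ and the third branch of $\alpha_T$ is active. That branch is unsaturated, because $r^2X_2\le C\eta b_*T^{0.12}=o(1)$. A direct calculation gives
$$r(t+1)-r(t)=\frac{D_1(t+1)-r(t)W_2(t+1)}{X_2(t+1)} .$$
Summed over regular times, the $D_1$ terms form a martingale with variance at most $C\eta/b_*^2=C\eta^2/\ln T$. The other terms total at most $C\eta\ln T/b_*=o(\eta)$ in modulus. By Doob's inequality and Gaussian tails, with conditional probability tending to one, all $N$ times are regular and $|r(\tau_2)-\eta|\le\eta/10$.

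Put $y=X_1-r(\tau_2)X_2$. Let $\beta(t)=X_2(t)/X_2(t+1)$ at regular times, and $\beta(t)=0$ otherwise. When all times are regular, $y(\tau_2)=0$ and
$$y(t)=\beta(t)\big(-D_1(t+1)+r(t)W_2(t+1)+y(t+1)\big),\qquad\tau_1\le t<\tau_2 .$$
Split $y=h+h'$ on this interval according to the two driving terms, and apply Lem. 4 with $f=w$. Since $D_1(t+1)=S(t)+w(t)$ and $N\eta\to\infty$,
$$\sum h^2=O_P(N/\eta)=O_P(T),\qquad\sum hw=-(\sigma^2+o_P(1))N .$$
For the second part, $|h'|\le3\ln T$. The last identity of Lem. 4 gives $\sum h'w=O_P(N\sqrt\eta\ln T)=o_P(N)$.

**Step 5: the error.** Take norms and inner products over $[0,\tau_2)$, noting that $\tau_2\in[T,3T]$. Steps 3 and 4 give
$$\|y\|=O_P(\sqrt T),\qquad\langle y,w\rangle=-(0.1\sigma^2+o_P(1))\sqrt{T\ln T}.$$
Let $\Pi$ project onto the span of $X_2$. Then $R=O_P(\sqrt T)$, since $X_1=y+r(\tau_2)X_2$ and $U$ is bounded.

Outside an event of vanishing probability, $1\le\|X_2\|^2\le T^3$. Applying (3) to each dyadic range gives $\|\Pi w\|=O_P(\sqrt{\ln\ln T})$. Hence $\langle y,\Pi w\rangle=o_P(\sqrt{T\ln T})$.

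The Gramian increases with time, so its lower bound from Lem. 1 holds at $\tau_2$. Lem. 2 now shows that, for small enough $c$, the error at $\tau_2$ exceeds $c\sqrt{\ln T/T}\ge c\sqrt{\ln\tau_2/\tau_2}$ with probability at least $p:=p_0(e^{-1}-e^{-2})/2$. ∎

### 5.5 Proofs of Supporting Results

**Proof of Lem. 1.** We follow the small-ball argument of [9,17,18]. Since $|A^t|\le C(1+t)^{n-1}$, we have $\mathbb E\|Z\|^2\le CT^{2n+1}$. This gives the second claim.

Fix a unit vector $\zeta=(\zeta_x,\zeta_u)$ and condition on $\mathcal F(t-1)$ and $S(t-1)$. If $|\zeta_x|\ge1/2$, then $\zeta_x^\top X(t)$ is Gaussian with variance at least $\sigma^2/4$, while $\zeta_u^\top U(t)$ is bounded. Otherwise $|\zeta_u|\ge1/2$, and $\zeta^\top Z(t)$ has a uniformly bounded density given $\mathcal F(t)$. In both cases, $|\zeta^\top Z(t)|\ge c$ with conditional probability at least $c$.

By Azuma's inequality, $\|\zeta^\top Z\|\ge c\sqrt T$ outside an event of probability $\exp(-cT)$. A union bound over a $T^{-n-1}$-net of the unit sphere, which has polynomial size, finishes the proof. ∎

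**Proof of Lem. 2.** The vector $(I-\Pi)y$ lies in the span of the regressors. The normal equations give
$$\langle(I-\Pi)y,w\rangle=\langle(I-\Pi)y,\tilde\theta^\top Z\rangle=\langle(I-\Pi)y,(I-\Pi)\tilde\theta^\top Z\rangle .$$
Apply the Cauchy–Schwarz inequality. ∎

**Proof of Lem. 3.** We first construct low-gain responses, in the sense of [10], that cancel a single impulse. Choose $F$ with $A+BF$ nilpotent, so that $\Psi(z)=(I-z(A+BF))^{-1}$ is a polynomial. For $0<\epsilon\le1/2$, put
$$q(z)=\frac{\det(I-zA)}{\det(I-(1-\epsilon)zA)}=\prod_\lambda\Big(1-\frac{\epsilon\lambda z}{1-(1-\epsilon)\lambda z}\Big),$$
where $\lambda$ runs over the eigenvalues of $A$ with multiplicity. Let $H_\epsilon(i)$ and $\Phi_\epsilon(i)$ be the power-series coefficients of $(1-q)F\Psi$ and $(1-q)\Psi+q(I-zA)^{-1}$, respectively. From $(I-zA)\Psi=I+zBF\Psi$ we obtain
$$\Phi_\epsilon(0)=I,\qquad\Phi_\epsilon(i+1)=A\Phi_\epsilon(i)+BH_\epsilon(i).$$

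A product of $k\ge1$ of the fractions above has $i$th coefficient at most $\epsilon^k\binom{i-1}{k-1}(1-\epsilon)^{i-k}$ in modulus. Also $q(I-zA)^{-1}=\operatorname{adj}(I-zA)/\det(I-(1-\epsilon)zA)$. Consequently
$$|H_\epsilon(i)|\le C_0\,\epsilon\exp(-\epsilon i/2),\qquad\sum_i|\Phi_\epsilon(i)|\le C\epsilon^{-n}.\tag{12}$$

Write $H_j,\Phi_j$ for the kernels with $\epsilon=2^{-j}$, and give level $j\ge1$ the input budget $b_j=\bar v/(4j^2)$. We assign each disturbance $D(s)=BS(s-1)+W(s)$ to a level $J(s)$. Put
$$D^{(j)}(s)=\mathbf 1_{\{J(s)=j\}}D(s),\qquad M_j(s,t)=\sum_{i=1}^sH_j(t-i)D^{(j)}(i)\quad(t\ge s).$$
Recursively, let $J(s)$ be the least $j$ with
$$\sup_{t\ge s}|M_j(s-1,t)|+C_02^{-j}|D(s)|\le b_j .$$
Such a level exists, because only finitely many have been used and $2^{-j}=o(b_j)$. By induction, $|M_j(s,t)|\le b_j$. Hence $V^\circ(t)=\sum_jM_j(t,t)$ is adapted and bounded by $\bar v/2$. The input $U^\circ=V^\circ+S$ produces the state
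$$X^\circ(t)=\sum_j\sum_{s\le t}\Phi_j(t-s)D^{(j)}(s).$$

The level $J(s)$ depends on the symmetric vector $D(s)$ only through its norm. So $D^{(j)}(s)$ is conditionally symmetric, and
$$\mathbb E\big[\exp(v^\top D^{(j)}(s))\mid\mathcal F(s-1)\big]\le\mathbb E\cosh(v^\top D(s))\le\exp(C|v|^2).$$
By (12), $M_j(s-1,t)$ is sub-Gaussian with variance proxy $C2^{-j}\exp(-2^{-j}(t-s))$. Summing its $2k$th moments over $t$ and applying Markov's inequality gives
$$\mathbb P(J(s)>j)\le C_k\,j^{4k}2^{-j(k-1)}\qquad\text{for every }k\ge1 .$$
By Cauchy–Schwarz, $\varsigma_j^2:=\sup_s\mathbb E|D^{(j)}(s)|^2$ decays faster than every power of $2^{-j}$. Martingale orthogonality, (12), and the inequalities of Minkowski and Young now give
$$(\mathbb E|X^\circ(t)|^2)^{1/2}\le C\sum_j2^{jn}\varsigma_j,\qquad(\mathbb E|\langle g,V^\circ\rangle|^2)^{1/2}\le C\|g\|\sum_j\varsigma_j .$$
Since $S$ is i.i.d. and centred, (4) follows.

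Finally, given a reference with defects $\Delta(t)$, let $\tilde x(0)=0$ and $\tilde x(t+1)=(A+BF)\tilde x(t)-\Delta(t+1)$. By nilpotency, $|\tilde x(t)|$ is at most $C$ times the largest of the last $n$ defects. The policy $V=\bar u+V^\circ+F\tilde x$ is admissible if $\epsilon_0$ is small, and it gives $X=\bar x+X^\circ+\tilde x$. ∎

**Proof of Lem. 4.** We have $h(t)=\sum_{s\ge t}\beta(t)\cdots\beta(s)g(s)$, a sum of martingale differences. The bound on $\mathbb Eh(t)^2$ follows from $\sum_{i\ge1}(1+\eta/2)^{-2i}\le1/\eta$. The bound on $Q$ follows by iterating
$$\mathbb EQ(t+1)^2\le(1+\eta/2)^{-2}\big(\sigma_f^2+\mathbb EQ(t)^2\big).$$
Exchanging the order of summation gives
$$\sum_th(t)f(t)=\sum_tg(t)Q(t+1)=\sum_t\beta(t)g(t)f(t)+\sum_t\beta(t)Q(t)g(t).$$
The last sum is a martingale with second moment at most $N\sigma_g^2\sigma_f^2/\eta$. ∎

## 6 Conclusion

For controllable linear plants with spectral radius at most one and Gaussian noise, the unit roots and the number of inputs determine the worst-case order of the RLS error under bounded feedback with uniform exploration. At a fixed horizon, the rate $\sqrt{\ln T/T}$ of [18] is sharp exactly when a unit root is repeated. For the double integrator, the time-uniform bound remains sharp over memoryless feedback laws.

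We have not determined how the constants depend on the dimension, the confidence level or the Jordan block sizes. The classification also uses policies with memory, and its analogue for memoryless feedback remains open.
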